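# Robust Outlier Detection for Binary Classifiers: Optimal Rates via the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Jia and Song call a point an outlier if the population risk minimizer has an unusually large loss on it. They show that a differentially private learner exposes such points even when its training set is contaminated. Their result assumes that the learner's expected loss converges to that of the minimizer at every point, for every distribution. We ask which hypothesis classes allow this, and at what rate.

We answer the question for countable binary classes under the expected 0–1 loss. Without regularization, no class with two or more hypotheses allows it. Suppose instead that the minimizer may carry any penalty that costs at most $\lambda\le 1/128$ in accuracy. With $n$ clean and $c$ poisoned samples, the best attainable error in the outlier score is then, for every class,
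$$\Theta\Big(\min\Big\{1,\ \frac{L}{\lambda}\Big(\frac1{\sqrt n}+\frac cn\Big)\Big\}\Big),$$
where $L$ is the Littlestone dimension. Non-private regularized empirical risk minimization attains this rate. The assumption can be met for some such penalty exactly when the class is privately learnable, and a private learner can then meet it too. Privacy can nevertheless be very costly. For an explicit class and every sufficiently accurate penalty on mixtures of its hypotheses, a private model that scores all points correctly needs $\Omega(2^{L/2})$ samples. Without privacy, $O(L^2)$ samples suffice for a suitable penalty.

## 1 Introduction

A common way to find anomalies is to train a model and flag the points on which its loss is high. The difficulty is that the training set may contain the anomalies, by accident or through a backdoor attack, and the model may learn to fit them.

Du, Jia and Song [1] proposed differential privacy as a remedy. They define outliers through the *oracle*, the hypothesis that minimizes the population risk. They prove that a private learner preserves the oracle's loss gap between outliers and normal data, provided that it is a *uniformly asymptotic empirical risk minimizer* (UAERM). This means that its expected loss approaches the oracle's at every point, including points outside the support of the data. They examine this assumption only experimentally. It is therefore open which problems their theorem applies to, how much data it needs, and whether a non-private learner would do better.

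**Our contribution.** First, for any bounded loss on a countable sample space, we show that a UAERM learner with vanishing rate exists if and only if near-optimal models cannot contain backdoors. Unregularized classifiers fail this test, so we allow the oracle an arbitrary penalty. Second, and mainly, we determine the optimal detection error for every countable binary class under the expected 0–1 loss, up to universal constants. At constant accuracy, $\Theta(L^2)$ samples are needed and a $\Theta(1/L)$ fraction of poison can be tolerated. Third, in the same setting we prove a converse to the thesis of [1]: if outliers can be detected at all, then the class is privately learnable and detection can be done privately. Finally, we give a class on which a single private model needs exponentially more data to score all points correctly, for every sufficiently accurate penalty on mixtures.

## 2 Preliminary

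Sample spaces are countable and datasets are multisets. Two datasets are adjacent if they differ by the replacement of one point. We identify a dataset with its empirical distribution when convenient.

**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all adjacent $S,S'$ and all events $E$.

Let $l(h,z)\in[0,1]$ be a loss and let $R_D(h)=\mathbb E_{z\sim D}\,l(h,z)$. An oracle assigns a hypothesis $h_D$ to each distribution $D$. In [1], $h_D$ minimizes $R_D$.

**Definition 2 (Outliers and UAERM [1]).** The *gap* of a point $z$ is $G_D(z)=l(h_D,z)-R_D(h_D)$, and $z$ is an outlier if its gap reaches a given threshold. A learner $\mathcal A$ is *UAERM with rate $\xi$* at sample size $n$ if
$$\big|\mathbb E_{S\sim D^n}\mathbb E_{h\sim\mathcal A(S)}\,l(h,z)-l(h_D,z)\big|\le\xi\qquad\text{for all }D\text{ and }z.$$

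**Definition 3 (Littlestone dimension [2]).** Consider a complete binary tree whose internal nodes are labeled by points of $X$, with the two edges below each node labeled $\pm1$. A class $\mathcal H\subseteq\{\pm1\}^X$ *shatters* the tree if every root-to-leaf path $(x_1,y_1),(x_2,y_2),\dots$ agrees with some $h\in\mathcal H$. The Littlestone dimension is the supremum of the depths of shattered trees.

We use two published results about a countable class of finite Littlestone dimension $L\ge1$.

**Fact A (Alon et al. [3]).** There is a universal $C_0\ge1$ with the following property. If $\sigma_1,\dots,\sigma_B$ are independent uniform signs and each $x_i$ is a function of $\sigma_1,\dots,\sigma_{i-1}$, then $\mathbb E\sup_{h\in\mathcal H}\sum_{i\le B}\sigma_ih(x_i)\le C_0\sqrt{LB}$.

**Fact B (Ghazi et al. [4]).** Let $N$ exceed a polynomial in $1/\alpha$ and $\log(1/\delta)$ that depends on $\mathcal H$. Then there is a $(\frac12,\delta)$-DP algorithm that, on any dataset $S$ of size $N$, estimates all the risks $R_S(h)$, $h\in\mathcal H$, to within $\alpha$ with probability at least $1-\alpha$.

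## 3 The connection between outlier detection and the Littlestone dimension

We first describe what UAERM demands of a general learning problem, and then give the optimal rates for classifiers. All proofs are in the appendix.

For now, assume that risk minimizers exist and let $h_D$ be any choice of them. Define
$$B(\rho)=\sup\{\,l(h_D,z)-l(h,z)\ :\ R_D(h)\le R_D(h_D)+\rho\,\},$$
where the supremum is over $D$, $h$ and $z$. This is the strength of the best backdoor that costs at most $\rho$ in clean risk.

**Proposition 1.** *For any loss with values in $[0,1]$:*

*(a) If some learner is UAERM with rate $\xi$ at sample size $n$, then $B(\rho)\le2\xi+2\sqrt{n\rho}$ for all $\rho\in(0,1]$.*

*(b) Suppose $B(\rho)\to0$ as $\rho\to0$, and let $c=o(n)$. Then, uniformly in $D$, plain empirical risk minimization (ERM) satisfies*
$$\mathbb E_{S\sim D^n}\sup_{|U|\le c}\ \sup_z|l(h_{S\cup U},z)-l(h_D,z)|\to0.$$

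Thus a vanishing UAERM rate is possible exactly when cheap backdoors do not exist. In that case ERM is already robust without any noise. Under the 0–1 loss, two different classifiers can always be made to tie for the minimum risk, so $B\equiv1$. To obtain a meaningful theory for classifiers, we must let the oracle randomize and regularize.

**Notations.** From now on, $\mathcal H\subseteq\{\pm1\}^X$ is countable and $|\mathcal H|\ge2$. A *predictor* is a function $f:X\to[-1,1]$. Its loss is $l(f,(x,y))=(1-yf(x))/2$, the 0–1 loss of a random label with mean $f(x)$. Let $K$ be the pointwise closure of the convex hull of $\mathcal H$. We call its members *mixtures*.

**Definition 4 ($\lambda$-oracle).** A map $D\mapsto f_D$ is a *$\lambda$-oracle* for $\mathcal H$ if there is a penalty $r:[-1,1]^X\to\mathbb R\cup\{\infty\}$, not identically infinite, such that for every $D$,
$$f_D\in\arg\min_f\{R_D(f)+r(f)\},\qquad R_D(f_D)\le\inf_{h\in\mathcal H}R_D(h)+\lambda .$$
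The oracle is *proper* if $r=\infty$ outside $K$.

The penalty need not be convex or bounded, and ties may be broken in any way. This is the oracle of [1] for the loss $l+r$. The penalty cancels in the gap, so $G_D(z)=l(f_D,z)-R_D(f_D)$. In the definition of UAERM one may count the penalty as part of the loss or leave it out. Our results hold under both readings unless we say otherwise.

**Definition 5 (Resolution).** A *detector* receives $S\cup U$, where $S\sim D^n$ and an adversary who sees $S$ chooses a multiset $U$ of $c$ arbitrary points. It outputs a score function $\hat G$. It has *resolution* $T$ if, for every $D$, every adversary and every fixed $z$, we have $|\hat G(z)-G_D(z)|\le T$ with probability at least $2/3$.

Thresholding such a score decides whether $z$ is an outlier whenever its gap is more than $T$ from the threshold. Let $T^*(\mathcal H,\lambda,n,c)$ be the infimum of the resolution over all $\lambda$-oracles and all detectors.

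**Theorem 2.** *Let $\mathcal H$ have Littlestone dimension $L\le\infty$, and let $0<\lambda\le1/128$. Then, with universal constants,*
$$T^*(\mathcal H,\lambda,n,c)=\Theta\Big(\min\Big\{1,\ \frac L\lambda\Big(\frac1{\sqrt n}+\frac cn\Big)\Big\}\Big).$$
*If $L<\infty$, one proper $\lambda$-oracle works for all $n$ and $c$. Its regularized ERM $S\mapsto f_S$ is UAERM with rate $O(L/(\lambda\sqrt n))$, and with probability at least $1-\gamma$,*
$$\sup_{|U|\le c}\ \sup_z|G_{S\cup U}(z)-G_D(z)|\le\frac{CL}\lambda\Big(\sqrt{\frac{\log(2/\gamma)}n}+\frac cn\Big).\tag{1}$$

The lower bound concerns a single point fixed in advance, while (1) covers all points and all poisoning sets at once. The two tasks therefore have the same rate. Section 4 shows that privacy can separate them.

The lower bound also holds near a given data distribution, and it extends to UAERM and to private learners.

**Theorem 3.** *Fix a $\lambda$-oracle with $\lambda>0$, a distribution $D_0$, and a weight $w$ with $128\lambda\le w\le1$. Suppose that the members of $\mathcal H$ that are Bayes optimal for $D_0$ shatter a tree of depth $L\ge1$. The following hold even if the guarantees are required only for distributions of the form $(1-w)D_0+wQ$.*

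*(a) Every detector has resolution*
$$T\ge\min\Big\{\frac18,\ \frac{L\Lambda}{3072\lambda}\Big\},\qquad \Lambda=\max\Big\{\sqrt{\frac wn},\ \frac{c+1}n\Big\}.$$
*If the detector is $(\epsilon,\delta)$-DP, the term $1/((\epsilon+\delta)n)$ may be included in the maximum.*

*(b) Every learner that is UAERM with rate at most $1/16$ has $n\ge wL^2/(512\lambda)^2$. If it is $(\epsilon,\delta)$-DP, then also $(\epsilon+\delta)n\ge L/(256\lambda)$.*

If $D_0$ has uniformly random labels, every hypothesis is Bayes optimal. Taking $w=1$ then gives the lower bound in Theorem 2.

If $D_0$ is labeled without noise by a member of $\mathcal H$, then $L$ measures the freedom left among the hypotheses with zero clean error. This is the freedom that a backdoor exploits. Taking $w=128\lambda$ shows that UAERM needs $\Omega(L^2/\lambda)$ samples on distributions within $O(\lambda)$ of $D_0$. The added component $Q$ does have noisy labels.

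Some simple classes have $L=\infty$. Examples are thresholds on the rationals and any network class that contains them. For these, no learner has rate $1/16$ at any sample size, for any $\lambda$-oracle with $\lambda\le1/128$. The unregularized oracle is a $\lambda$-oracle for every $\lambda>0$, so the same conclusion holds for it whenever $|\mathcal H|\ge2$.

Part (b) also limits what the privacy argument can certify. The bound of [1] is informative only when $c(\epsilon+\delta)=O(1)$. For a learner with rate at most $1/16$, this forces $c=O(\lambda n/L)$. By (1), non-private ERM with the right penalty already tolerates poison of that order.

## 4 Detection with differential privacy

### 4.1 Detectability implies private detectability

**Theorem 4.** *The following are equivalent.*

1. *$\mathcal H$ has finite Littlestone dimension.*
2. *For some $\lambda\in(0,1/128]$, some $\lambda$-oracle admits a learner whose UAERM rate tends to zero.*
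3. *For every $\lambda\in(0,1/128]$, some proper $\lambda$-oracle admits an $(n^{-2/3},n^{-2})$-DP learner whose UAERM rate tends to zero and whose output $\hat f$ satisfies $\sup_D\mathbb E\|\hat f-f_D\|_\infty\to0$.*

The first condition is known to be equivalent to private PAC learnability [5, 6]. The parameters in the third satisfy $\sqrt n(e^\epsilon-1+\delta)\to0$, as the bound of [1] requires. So, after regularization, the assumptions of [1] can be met for exactly the privately learnable binary classes.

For finite classes, a standard mechanism is efficient in the expected, pointwise sense of [1].

**Proposition 5.** *Let $\mathcal H$ be finite and let $b=\ln|\mathcal H|/(2\lambda)$. Draw $h$ with probability proportional to $e^{-2bR_S(h)}$. This learner is $(4b/n,0)$-DP. For a proper $\lambda$-oracle, it is UAERM with rate $O(b/\sqrt n)$ when the penalty is left out of the loss.*

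Hence, under that reading, both inequalities of Theorem 3(b) with $w=1$ are tight up to constants whenever $\log|\mathcal H|=O(L)$.

### 4.2 A single private model can be exponentially more expensive

An attacker may choose a trigger after seeing the model. One then wants the model that was actually trained to score every point correctly. Let $M=2^L$, let $X=\{\pm1\}^M$, and let $\mathcal H$ consist of the $M$ coordinate functions. This class has Littlestone dimension $L$.

**Theorem 6.** *Let $L\ge5$ and $\lambda\le2^{-71}$, and fix any proper $\lambda$-oracle for this class. Let $\epsilon\le1$ and $\delta\le1/(4n)$. Suppose that an $(\epsilon,\delta)$-DP algorithm, given $n$ clean samples from any $D$, outputs $\hat f$ with $\|\hat f-f_D\|_\infty\le1/16$ with probability at least $2/3$. Then*
$$n\ge\frac{2^{L/2}}{23\,\epsilon}.$$

We have not optimized the constants. Since $G_D(x,-1)-G_D(x,1)=f_D(x)$, the theorem applies to any private score that is within $1/32$ of $G_D$ everywhere, even up to an additive shift.

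For this class and fixed $\lambda,\epsilon$, private detection in expectation takes $O(L^2)$ samples by Proposition 5. Non-private detection at all points takes $O(L^2)$ samples by (1). Private detection at all points takes exponentially many, and no penalty on mixtures avoids this.

## 5 Related work

To our knowledge, the existence and sample complexity of UAERM learners have not been studied since the notion appeared in [1]. For convergence of the *risk*, learnability is equivalent to the existence of a stable asymptotic ERM [7], and there is a private analogue [8]. Proposition 1 shows that pointwise convergence forces ERM itself to be stable. The quantity $B$ is related in spirit to the memorization capacity of Manoj and Blum [9].

The closest earlier result is due to Ross and Bagnell [10]. They show that a binary class is online learnable if and only if it has a possibly randomized, uniformly stable regularized ERM. Strongly convex regularizers were obtained from martingale inequalities by Srebro, Sridharan and Tewari [11], following Pisier [12]. Gatmiry, Schneider and Jegelka [13] obtained optimal constants for finite-dimensional symmetric sets. Lemma 7 below is a version of this construction combined with Fact A, and we claim no novelty for its idea. Our contribution is the statistical rate, with a matching lower bound for every class, penalty and detector.

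Private learning depends on the Littlestone dimension only qualitatively. Thresholds of dimension $L$ can be learned privately from $\mathrm{poly}(\log^*L)$ samples [14], while other classes of that dimension need $\Omega(L)$. Stable prediction [15] and learning under targeted poisoning [16] are possible for all VC classes, as neither has to track a penalized risk minimizer. We know of no earlier task on i.i.d. data whose sample complexity is $\Theta(L^2)$ for every class.

Theorem 6 uses fingerprinting [17], in a form close to the selection lower bound of Steinke and Ullman [18]. Their argument draws the parameters from a fixed prior. Here the target depends on an arbitrary penalty, and we handle this by tilting the prior with the oracle's own optimal value. The coupling used for private detectors in Theorem 3 is standard [19].

## 6 Conclusion

For binary classifiers under the expected 0–1 loss, the Littlestone dimension determines how well the outliers of a regularized oracle can be detected. Regularization alone attains the optimal rate. Private detection is possible for the same classes, but it can be exponentially more expensive when one model must score every point.

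Our optimal penalty is not given by an efficient algorithm. For UAERM we determine the sample size needed for a constant rate, but not the best decay beyond that point. For squared error and other bounded losses, we prove only Proposition 1.

## Appendix

### A Proof of Proposition 1

(a) Let $R_D(h)\le R_D(h_D)+\rho$. Fix $z$ and put $D'=(1-t)D+t\delta_z$, where $\delta_z$ is the point mass at $z$ and $t=\sqrt{\rho/n}$. The inequality $R_{D'}(h_{D'})\le R_{D'}(h)$ gives $l(h_{D'},z)\le l(h,z)+\rho/t$.

Samples of size $n$ from $D$ and $D'$ are within total variation distance $nt$. So UAERM gives $l(h_D,z)\le l(h_{D'},z)+2\xi+nt$. Adding the two inequalities proves (a).

(b) If $D$ and $D'$ are within total variation distance $t$, each oracle has excess risk at most $2t$ under the other distribution. Hence $\sup_z|l(h_D,z)-l(h_{D'},z)|\le B(2t)$. In particular, replacing one sample changes every loss of ERM by at most $B(2/n)$. Put
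$$\rho_S=[R_D(h_S)-R_D(h_D)]+[R_S(h_D)-R_S(h_S)].$$
Both brackets are nonnegative, so the supremum in the statement is at most $B(\rho_S)+B(2c/n)$. Exchanging one sample with a fresh one gives
$$\mathbb E\rho_S=\mathbb E[R_D(h_S)-R_S(h_S)]\le B(2/n).$$
Since $B$ is monotone and bounded by one, Markov's inequality finishes the proof. ∎

### B The upper bound in Theorem 2

Define $\mu_D\in\ell_1(X)$ by $\mu_D(x)=D(x,1)-D(x,-1)$. Then $R_D(f)=(1-\langle f,\mu_D\rangle)/2$. Let $e_x$ denote the unit vectors of $\ell_1(X)$, and let $\psi(\mu)=\sup_{h\in\mathcal H}\langle h,\mu\rangle$.

**Lemma 7.** *Let $\kappa=C_0^2L/(2\lambda)$. There is a convex, 1-Lipschitz function $\Phi$ on $\ell_1(X)$ with $\psi\le\Phi\le\psi+2\lambda$ and*
$$\Phi(\mu+v)+\Phi(\mu-v)\le2\Phi(\mu)+2\kappa\|v\|_1^2.\tag{2}$$

*Proof.* A *strategy* has a finite, possibly zero, number of steps. At step $t$ it picks $x_t\in X$ and $a_t\ge0$ as functions of the earlier signs, and then sees a fresh uniform sign $\sigma_t$. Put $W=\sum_t\sigma_ta_te_{x_t}$ and $A=\mathbb E\sum_ta_t^2$. Define
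$$\Phi(\mu)=\sup_{\text{strategies}}\{\mathbb E\psi(\mu+W)-\kappa A\}.$$
This function is convex, 1-Lipschitz and at least $\psi$. Since $\psi$ is subadditive, the bound $\Phi\le\psi+2\lambda$ will follow from
$$\mathbb E\psi(W)\le\kappa A+C_0^2L/\kappa.\tag{3}$$

By continuity we may assume that the finitely many possible step sizes are rational. They are then integer multiples of an arbitrarily small $\eta$. Replace step $t$ by a simple random walk with steps $\pm\eta e_{x_t}$, stopped when it reaches $\pm a_te_{x_t}$. This preserves the law of $W$. The total number $\tau$ of small steps is a stopping time with $\eta^2\mathbb E\tau=A$.

Continue the walk at a fixed point of $X$ after time $\tau$, and cut time into blocks of $B$ steps. Condition on the past at the start of a block that begins before $\tau$. The part of $W$ coming from this block is a conditional expectation of the sum over the whole block. By Jensen's inequality and Fact A, its expected $\psi$-value is at most $\eta C_0\sqrt{LB}$.

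The expected number of such blocks is at most $1+\mathbb E\tau/B$. With $V=\eta^2B$, subadditivity gives
$$\mathbb E\psi(W)\le C_0\sqrt{LV}\,(1+A/V).$$
Choosing $\eta$ and $B$ so that $V\to C_0^2L/\kappa^2$ proves (3).

For $v=\pm ae_x$, inequality (2) follows by taking one step of size $a$ at $x$ and then playing nearly optimally. Its left side is convex in $v$, and a finitely supported $v$ of norm $a$ is a convex combination of vectors $\pm ae_x$. So (2) holds for finitely supported $v$, and by continuity for all $v$. ∎

**The oracle.** Define
$$r(f)=\lambda+\tfrac12\sup_\mu\{\langle f,\mu\rangle-\Phi(\mu)\}.$$
On $K$ we have $\langle f,\mu\rangle\le\psi(\mu)$. Together with $\Phi(0)\le2\lambda$, this gives $0\le r\le\lambda$ on $K$. Any $f\notin K$ is separated from $K$ by a finitely supported $\mu$, and scaling $\mu$ gives $r(f)=\infty$.

Let $f_D$ be a subgradient of $\Phi$ at $\mu_D$. By (2),
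$$\Phi(\mu_D+v)\le\Phi(\mu_D)+\langle f_D,v\rangle+2\kappa\|v\|_1^2.$$
The supremum defining $r(f_D)$ is attained at $\mu_D$. Writing $J_D=R_D+r$, we therefore have, for every $f$,
$$J_D(f)-J_D(f_D)\ge\tfrac12\sup_v\{\langle f-f_D,v\rangle-2\kappa\|v\|_1^2\}=\frac{\|f-f_D\|_\infty^2}{16\kappa}.$$
Thus $f_D$ is the unique minimizer of $J_D$, and $D\mapsto f_D$ is a proper $\lambda$-oracle. Adding this inequality for two distributions gives
$$\|f_D-f_{D'}\|_\infty^2\le4\kappa\langle f_D-f_{D'},\mu_D-\mu_{D'}\rangle.\tag{4}$$
In particular,
$$\|f_D-f_{D'}\|_\infty\le4\kappa\|\mu_D-\mu_{D'}\|_1.\tag{5}$$
Optimality of the two minimizers also gives $|r(f_D)-r(f_{D'})|\le\frac12\|f_D-f_{D'}\|_\infty$.

**Sampling.** We use the stability argument of [7]. Let $S^\circ$ be $S$ with its first point $(x_1,y_1)$ resampled. By (5), $\|f_S-f_{S^\circ}\|_\infty\le8\kappa/n$. Since $\mathbb E\mu_S=\mu_D$, exchangeability gives
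$$\mathbb E\langle f_S-f_D,\mu_S-\mu_D\rangle=\mathbb E\big[y_1(f_S(x_1)-f_{S^\circ}(x_1))\big]\le8\kappa/n.$$
By (4), $\mathbb E\|f_S-f_D\|_\infty^2\le32\kappa^2/n$. Hence
$$\mathbb E\|f_S-f_D\|_\infty\le6\kappa/\sqrt n.\tag{6}$$
This proves the UAERM rate, with or without the penalty. By McDiarmid's inequality, with probability at least $1-\gamma/2$,
$$\|f_S-f_D\|_\infty\le6\kappa\big(1+\sqrt{\log(2/\gamma)}\big)/\sqrt n.$$

**Poisoning.** For all $U$ with $|U|\le c$, (5) gives $\|f_{S\cup U}-f_S\|_\infty\le8\kappa c/n$. Moreover,
$$|G_{S\cup U}(z)-G_D(z)|\le\|f_{S\cup U}-f_D\|_\infty+|R_S(f_D)-R_D(f_D)|+c/n.$$
Hoeffding's inequality bounds the middle term, and (1) follows. Finally, the zero score always has resolution one. ∎

### C Proof of Theorem 3

**Step 1: the oracle must change quickly somewhere.** Put $m=64\lambda\le w/2$, $a=m/L$ and $\mu_0=(1-w)\mu_{D_0}$. For $\|\nu\|_1\le m$ and $x\in X$, let $D[\nu,x]$ be the distribution made of:

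- the measure $(1-w)D_0$;
- mass $|\nu(x')|$ on $(x',\operatorname{sign}\nu(x'))$, for each $x'$;
- the remaining mass $w-\|\nu\|_1$, split equally between $(x,1)$ and $(x,-1)$.

Then $\mu_{D[\nu,x]}=\mu_0+\nu$, and each label at $x$ has mass at least $w/4$. The last component does not affect the oracle's objective, but it adds noise to the sample.

For the given penalty, let $\Phi(\mu)=\sup_f\{\langle f,\mu\rangle-2r(f)\}$. The predictor $f_D$ attains this supremum at $\mu_D$, so
$$\Phi(\mu')-\Phi(\mu_D)\ge\langle f_D,\mu'-\mu_D\rangle\qquad\text{for all }\mu'.\tag{7}$$

Walk down the shattered tree, starting with $\nu_0=0$. At the node $x_t$, choose the label $y_t$ so that $y_tf_{D[\nu_{t-1},x_t]}(x_t)\le0$, and put $\nu_t=\nu_{t-1}+ay_te_{x_t}$. The points on a path of a shattered tree are distinct, so $\|\nu_t\|_1=ta$. Applying (7) at each $D[\nu_t,x_t]$ and summing gives
$$\Phi(\mu_0+\nu_L)-\Phi(\mu_0)\le a\sum_{t=1}^Ly_tf_{D[\nu_t,x_t]}(x_t).\tag{8}$$

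Some $h\in\mathcal H$ is Bayes optimal for $D_0$ and agrees with the path. It satisfies $\langle h,\mu_0\rangle=\|\mu_0\|_1$ and $\langle h,\nu_L\rangle=m$. Let $f$ be the oracle at $D[\nu_L/8,x_1]$. Its risk is at most that of $h$ plus $\lambda$, so
$$\langle f,\mu_0+\nu_L/8\rangle\ge\|\mu_0\|_1+m/8-2\lambda.$$
Hence $\langle f,\nu_L\rangle\ge m-16\lambda=3m/4$. Apply (7) from $\mu_0$ to $\mu_0+\nu_L/8$, and then from there to $\mu_0+\nu_L$:
$$\Phi(\mu_0+\nu_L)-\Phi(\mu_0)\ge-\frac m8+\frac78\cdot\frac{3m}4>\frac m2.$$
So some term of the sum in (8) exceeds $1/2$.

Fix that $t$, write $(x,y)=(x_t,y_t)$, and put $P_s=D[\nu_{t-1}+sye_x,x]$ for $0\le s\le a$. We have shown that $yf_{P_0}(x)\le0$ and $yf_{P_a}(x)>1/2$. Divide $[0,a]$ into $J$ equal parts. Two consecutive distributions $D,D'$ then satisfy
$$|f_D(x)-f_{D'}(x)|>\frac1{2J}.\tag{9}$$
They differ only by moving mass $q=a/(2J)$ from $(x,-y)$ to $(x,y)$.

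**Step 2: the two distributions are hard to tell apart.** We bound the total variation distance $\Delta$ between the algorithm's outputs under $D$ and $D'$ in three ways. In the first two, the adversary inserts the same fixed points in both cases.

*Sampling.* Both labels at $x$ have mass at least $w/4$, so $\mathrm{KL}(D'\|D)\le\chi^2(D'\|D)\le8q^2/w$. Pinsker's inequality gives $\Delta\le2q\sqrt{n/w}$.

*Privacy.* Couple the two samples so that they differ in $N\sim\mathrm{Bin}(n,q)$ points, each equal to $(x,-y)$ in the first sample and $(x,y)$ in the second. One replacement changes the output of a private algorithm by at most $1-e^{-\epsilon}+\delta\le\epsilon+\delta$ in total variation. Hence $\Delta\le(\epsilon+\delta)nq$.

*Poisoning.* Use the same coupling, which each adversary can simulate given its own sample. If $N\le c$, add $N$ copies of $(x,y)$ to the first sample and $N$ copies of $(x,-y)$ to the second. Pad both with $c-N$ copies of a fixed point. The resulting multisets are equal, so $\Delta\le\Pr[N>c]\le nq/(c+1)$.

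**Step 3: conclusion.** For (a), suppose $0<T\le1/8$ and take $J=\lfloor1/(8T)\rfloor\ge1/(16T)$. Recall that $G_D(x,-1)-G_D(x,1)=f_D(x)$. By (9), one of the points $z=(x,\pm1)$ has
$$|G_D(z)-G_{D'}(z)|>\frac1{4J}\ge2T.$$
The two success events at $z$ are disjoint, so $\Delta\ge1/3$. Step 2 provides adversaries with $\Delta\le2q/\Lambda$, and $q\le512T\lambda/L$. Therefore $T\ge L\Lambda/(3072\lambda)$.

For (b), take $J=1$, so that $q=32\lambda/L$. Subtracting the UAERM conditions at $(x,-1)$ and $(x,1)$ cancels any penalty and gives $|\mathbb E\hat f(x)-f_D(x)|\le1/8$. The same holds for $D'$. By (9), the two expectations of $\hat f(x)\in[-1,1]$ differ by more than $1/4$, so $\Delta>1/8$. The sampling and privacy bounds now give the two claims. ∎

### D Proofs of Theorem 4 and Proposition 5

**Theorem 4.** Condition 3 implies condition 2. Condition 2 implies condition 1 by Theorem 3(b), with $w=1$ and uniformly random labels.

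Assume condition 1 and take the oracle of Appendix B. Draw a random subsample $S_0$ of size $N=\lfloor n^{1/3}\rfloor$. Run the algorithm of Fact B on it, with $\delta=n^{-2}$ and with $\alpha\to0$ slowly enough. In a fixed enumeration of all finite datasets, find the first $S_1$ whose risks on $\mathcal H$ are all within $\alpha$ of the estimates. Output $f_{S_1}$. If there is no such dataset, or if $n$ is too small for Fact B, use a fixed dataset as $S_1$.

Running an $(\epsilon_0,\delta)$-DP algorithm on a random $N$ out of $n$ points is $(\frac Nn(e^{\epsilon_0}-1),\delta)$-DP. The remaining steps are post-processing, so the learner is $(n^{-2/3},n^{-2})$-DP.

With probability at least $1-\alpha$, the dataset $S_0$ itself qualifies. Then $S_1$ exists and $|\langle f,\mu_{S_1}-\mu_{S_0}\rangle|\le4\alpha$ for all $f\in\mathcal H$, hence for all $f\in K$. By (4), $\|f_{S_1}-f_{S_0}\|_\infty^2\le32\kappa\alpha$. Together with (6),
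$$\mathbb E\|f_{S_1}-f_D\|_\infty\le\sqrt{32\kappa\alpha}+2\alpha+6\kappa/\sqrt N\to0.$$
This also bounds the UAERM rate, with or without the penalty. ∎

**Proposition 5.** Let $\Phi(\mu)=b^{-1}\ln\sum_he^{b\langle h,\mu\rangle}$. It is convex and 1-Lipschitz, and $\psi\le\Phi\le\psi+2\lambda$. Its second derivative along $v$ is $b$ times a variance of $\langle h,v\rangle$, so (2) holds with $\kappa=b/2$. Appendix B therefore gives a proper $\lambda$-oracle $f_D=\nabla\Phi(\mu_D)$ that satisfies (6).

The mean of the sampled hypothesis is $f_S$ and the loss is affine, which gives the rate. One replacement changes each exponent $b\langle h,\mu_S\rangle$ by at most $2b/n$. It therefore changes each probability by a factor of at most $e^{4b/n}$. ∎

### E Proof of Theorem 6

A mixture has the form $f(x)=\langle\pi,x\rangle$ for a probability vector $\pi\in\mathbb R^M$. The sup distance between two mixtures is the $\ell_1$ distance between their weights.

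For $\theta\in[0,\frac12]^M$, let $D_\theta$ have label $1$ and independent coordinates with means $\theta_j$. Let $g(\theta)$ be the oracle's weight vector, and put
$$\Phi(\theta)=\sup_\pi\{\langle\pi,\theta\rangle-2r(\pi)\}.$$
The function $\Phi$ is convex and 1-Lipschitz in $\ell_\infty$. The vector $g$ is a subgradient, so $g=\nabla\Phi$ almost everywhere. Accuracy of the oracle gives
$$\langle g(\theta),\theta\rangle\ge\max_j\theta_j-2\lambda.\tag{10}$$

Let $\hat\pi$ be the weights of a mixture nearest to $\hat f$. When the algorithm succeeds, $\|\hat\pi-g\|_1\le1/8$. Put $k=M/32$, and let $I$ index the $k$ largest entries of $\hat\pi$. The set $I$ is an $(\epsilon,\delta)$-DP function of the sample.

**Step 1: a prior adapted to the oracle.** Draw $\theta$ from the density
$$p(\theta)\propto e^{-M\Phi(\theta)}\qquad\text{on }[0,\tfrac12]^M.$$
Since $\Phi$ varies by at most $1/2$ on this cube, $p$ is at most $e^{M/2}$ times the uniform density.

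Let $s=2^{-65}$ and $F=\{j:\theta_j\ge\max_i\theta_i-s\}$. Call $\theta$ *good* if $\max_i\theta_i\ge1/4$ and $|F|\le k$. Under the uniform law, the first condition fails with probability $2^{-M}$. The second fails with probability at most $M2^M(2s)^k=M2^{-M}$, by a union bound over the maximizing index and $k$ further indices. Under $p$, the failure probability is therefore at most
$$(M+1)(\sqrt e/2)^M\le1/4,$$
because $M\ge32$.

With probability at least $1/2$, then, $\theta$ is good and the algorithm succeeds. Work on this event and view $g$ and $\hat\pi$ as measures on the indices. By (10), $g(F^c)\le2\lambda/s\le1/32$. Since $|F|\le k$,
$$g(I)\ge\hat\pi(I)-\tfrac1{16}\ge\hat\pi(F)-\tfrac1{16}\ge g(F)-\tfrac18\ge\tfrac{27}{32}.$$
Using (10) and $\theta_j\le1/2$, we get $\sum_{j\in I}\theta_jg_j\ge\frac14-2\lambda-\frac5{64}\ge\frac18$. This sum is nonnegative outside the event as well, so
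$$\mathbb E\sum_{j\in I}\theta_jg_j(\theta)\ge\frac1{16}.\tag{11}$$

**Step 2: the output must respond to the parameters.** Let $\phi_j(\theta)=\Pr_\theta[j\in I]$. This is a polynomial in $\theta$, and $\sum_j\phi_j=k$. The density $p$ is Lipschitz, with $\partial_jp=-Mg_jp$ almost everywhere.

Integrate $\theta_jp\,\partial_j\phi_j$ by parts in $\theta_j$. The boundary term vanishes at $0$ and is nonnegative at $1/2$. Summing over $j$ and using (11),
$$\mathbb E_p\sum_j\theta_j\partial_j\phi_j\ \ge\ M\,\mathbb E_p\sum_j\theta_jg_j\phi_j-k\ \ge\ \frac M{16}-k=k.\tag{12}$$

**Step 3: privacy limits this response.** Fix $\theta$ and put $u_j(x)=\theta_jx_j/(1+\theta_jx_j)$. Under $D_\theta$, these variables are independent, centered and bounded by one in absolute value. Differentiating the likelihood of the sample $x^1,\dots,x^n$ gives
$$\sum_j\theta_j\partial_j\phi_j=\sum_{i=1}^n\mathbb E_\theta W_i,\qquad W_i=\sum_{j\in I}u_j(x^i).$$

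Let $I'$ be the output when $x^i$ is replaced by an independent copy, and put $W'=\sum_{j\in I'}u_j(x^i)$. Since $I'$ is independent of $x^i$, we have $\mathbb EW'=0$ and $\mathbb E|W'|\le\sqrt k$. Both $W_i$ and $W'$ lie in $[-k,k]$. Integrating the privacy inequality over their tails gives
$$\mathbb E(W_i)_+\le e^\epsilon\,\mathbb EW'_++\delta k,\qquad \mathbb E(W_i)_-\ge e^{-\epsilon}\,\mathbb EW'_--\delta k.$$
Hence $\mathbb EW_i\le(e^\epsilon-1)\sqrt k+2\delta k$.

Combine this with (12), using $\epsilon\le1$ and $\delta\le1/(4n)$:
$$k\le2\epsilon n\sqrt k+k/2.$$
Thus $n\ge\sqrt k/(4\epsilon)\ge2^{L/2}/(23\epsilon)$. ∎
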